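\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\inv}{\mathcal{I}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\CT}{\mathcal{CT}}
\newcommand{\Min}{\mathcal{M}^{\inv}}
\newcommand{\eq}{\approx}
\newcommand{\merge}{\diamond}
\newcommand{\joins}{\mathrel{\downarrow^{\approx}}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Loc}{\mathbb{L}}
\newcommand{\Hk}{H_{\mathrm{k}}}
\newcommand{\Hr}{H_{\mathrm{r}}}
\newcommand{\Bc}{B_{\mathrm{c}}}
\newcommand{\Bb}{B_{\mathrm{b}}}
\newcommand{\st}[1]{\langle #1 \rangle}
\newcommand{\con}[1]{\mathit{#1}}

\begin{document}

\title{A Short Proof of the Confluence Criterion Modulo Compatible Equivalences for Terminating CHR Programs with Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Confluence Criterion for CHR}
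\institute{}
\maketitle
\pagestyle{headings}

\begin{abstract}
A program is confluent modulo an equivalence relation w.r.t.\ an invariant if any two computations from equivalent states that satisfy the invariant can be continued to equivalent states. For Constraint Handling Rules (CHR), Gall and Frühwirth characterized this property by one test on overlaps of rules and one on rule states. Their criterion assumes that the program terminates under the invariant, that the equivalence is compatible with the merging of states and maintains the invariant, and that the tested states have well-defined sets of minimal extensions.

This paper gives a short, self-contained proof of the criterion. The appeal to Huet's theorem is replaced by two brief arguments about the set of results of a state, and both tests are derived from one identity. As in the original proof, the hypotheses are needed for merges that may hide variables. An example shows that the criterion fails if the hypothesis on minimal extensions is imposed only on merges that hide nothing.
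\end{abstract}

\section{Introduction}

A rule-based program usually leaves open which rule fires next. \emph{Confluence} guarantees that the outcome does not depend on this choice. For terminating programs in \emph{Constraint Handling Rules (CHR)} \cite{fru09}, it can be checked on the finitely many overlaps of the rules \cite{afm99}.

Two variations of the notion cover many more programs. \emph{Invariant-based confluence} \cite{dss07,raiser10} disregards the states that violate a given invariant. \emph{Confluence modulo equivalence} \cite{huet80,ck15,ck17} compares states only up to an equivalence relation chosen by the user.

Gall and Frühwirth \cite{gf18} combined the two for the equivalence-based semantics of CHR \cite{rbf09}. They consider programs that terminate under the invariant, and equivalence relations that maintain the invariant and are \emph{compatible} with the merging of states. If the minimal extensions of overlaps and rule states are well-defined, confluence modulo equivalence holds exactly if two joinability tests succeed. Their proof relates the tests to the local properties $\alpha$ and $\beta$ in two separate arguments. It then invokes a theorem of Huet \cite{huet80}, whose proof is an induction on pairs of states with a case analysis of diagrams.

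Our proof uses the two properties one after the other. Call the equivalence class of a reachable final state a \emph{result}. Under termination, the $\beta$ property alone implies that joinable states have a common result. By the $\alpha$ property, any two successors of a state therefore have a common result. By induction each successor has only one result, so the state itself has only one.

The paper provides
\begin{itemize}
\item a joint derivation of both tests \cite[Lemmas 5 and 6]{gf18} from one identity (Lemma~\ref{lem:tests}),
\item a direct proof of the confluence theorem \cite[Theorem 2]{gf18}, and with it of the criterion under the assumptions above, that needs no order on pairs or multi-sets of states (Lemma~\ref{lem:result} and Theorem~\ref{thm:main}), and
\item a clarification of the hypotheses. In \cite{gf18} they are written for the plain merge operator, but applied to merges that hide variables. We state them in the form in which they are applied. Example~\ref{ex:counter} shows that the criterion is false under the weaker, literal reading.
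\end{itemize}
The proof starts from the definitions and relies on no cited theorem.

Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:compat} recalls compatibility. The criterion is proven in Section~\ref{sec:main}. Section~\ref{sec:discussion} compares the proof with earlier ones and examines the hypotheses.

\section{Preliminaries}
\label{sec:prelim}

The notions are those of \cite{gf18,raiser10}, in a lighter notation.

\subsection{Confluence Modulo Equivalence}

Consider a set of states with a transition relation $\mapsto$ and an equivalence relation $\eq$. A state without a successor is \emph{final}. States $x,y$ are \emph{joinable}, written $x \joins y$, if $x \mapsto^* u$ and $y \mapsto^* v$ for some $u \eq v$. An \emph{invariant} $\inv$ is a property of states that is preserved by $\mapsto$, and the states that have it are \emph{$\inv$-states}. The system is \emph{$\inv$-terminating} if no infinite derivation starts in an $\inv$-state.

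\begin{definition}[confluence, $\alpha$ and $\beta$ property]
Let $x,y,u,v$ range over the $\inv$-states. The system
\begin{itemize}
\item is \emph{$\inv$-confluent modulo $\eq$} if $x \eq y$, $x \mapsto^* u$ and $y \mapsto^* v$ imply $u \joins v$,
\item has the \emph{$\alpha$ property} if $x \mapsto u$ and $x \mapsto v$ imply $u \joins v$,
\item has the \emph{$\beta$ property} if $x \mapsto u$ and $x \eq y$ imply $u \joins y$.
\end{itemize}
\end{definition}

\subsection{Constraint Handling Rules}

A CHR state is represented by a triple $\st{F;C;\U}$. The \emph{goal} $F$ is a multi-set of CHR constraints, the \emph{store} $C$ is a conjunction of built-in constraints, and $\U$ is the set of \emph{global} variables. The other variables of the triple are \emph{local}. Built-in constraints, equality among them, are interpreted by a theory $\CT$. A store $C$ is \emph{satisfiable} if it has a solution in a model of $\CT$. For the usual complete theories, this means $\CT \models \exists C$.

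A \emph{pairing} of two goals $F,F'$ is a bijection between their occurrences of constraints that respects the constraint symbols. Given a pairing, $F = F'$ is the conjunction of the equations between corresponding arguments.

\begin{definition}[state equivalence]
\label{def:equiv}
Let $\st{F;C;\U}$ and $\st{F';C';\U'}$ have the local variables $\Loc$ and $\Loc'$, renamed apart. They represent the same \emph{state} if, for some pairing,
\[
\CT \models \forall\bigl(C \to \exists \Loc'.(F = F' \land C')\bigr) \land \forall\bigl(C' \to \exists \Loc.(F = F' \land C)\bigr).
\]
All triples with an unsatisfiable store represent one state, the \emph{failed} state.
\end{definition}

We write a triple for the state it represents. Directly by the definition, the state stays the same if we
\begin{description}
\item[(E1)] rename local variables or add unused global variables,
\item[(E2)] replace a goal constraint by one that the store equates with it, or
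\item[(E3)] replace the store $C$ by $D$, where $\CT \models \forall(C \leftrightarrow \exists \Loc.D)$ for a set $\Loc$ of new local variables.
\end{description}

\begin{definition}[programs and transitions]
\label{def:trans}
A \emph{program} $\prog$ is a finite set of rules $\Hk \,\backslash\, \Hr \Leftrightarrow G \mid \Bc, \Bb$. The kept head $\Hk$, the removed head $\Hr$ and $\Bc$ are multi-sets of CHR constraints. The guard $G$ and $\Bb$ are conjunctions of built-in constraints. Put $H := \Hk \uplus \Hr$ and $N := \Hk \uplus \Bc$. Every variant of a rule gives the transitions
\[
\st{H \uplus F;\; G \land C;\; \U} \mapsto \st{N \uplus F;\; G \land C \land \Bb;\; \U},
\]
where variables that occur only in the body do not occur on the left.\footnote{In this scheme every rule leads from the failed state to itself. If the failed state is declared final instead, some transitions below become equalities, and the proofs remain valid.}
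\end{definition}

From now on, ``rule'' means any variant of a rule of $\prog$. The components of a second rule $r'$ carry primes.

\begin{example}[Jobs]
\label{ex:jobs}
In the following program, a job starts at once or waits for a processor:
\begin{gather*}
\con{job} \Leftrightarrow \con{run}_1, \qquad \con{job} \Leftrightarrow \con{wait}, \qquad \con{cpu} \,\backslash\, \con{wait} \Leftrightarrow \con{run}_2,\\
\con{stop},\con{run}_1 \Leftrightarrow \con{done}, \qquad \con{stop},\con{run}_2 \Leftrightarrow \con{done}.
\end{gather*}
It is not confluent. We take as invariant that the state is not failed and contains $\con{cpu}$. The program terminates under this invariant, since every transition decreases $2\,\#\con{job} + \#\con{wait} + \#\con{stop}$.
\end{example}

\begin{definition}[merge operator]
For a set $\V$ of variables and representatives whose local variables are fresh,
\[
\st{F;C;\U} \merge_\V \st{F';C';\U'} := \st{F \uplus F';\; C \land C';\; (\U \cup \U') \setminus \V}.
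\]
We say that this merge \emph{hides} $\V$, and write $\merge$ for $\merge_\emptyset$.
\end{definition}

The choice of representatives does not matter, because a pairing as in Definition~\ref{def:equiv} can be extended by the identity on the other goal. We need two properties \cite[Lemmas 10.4 and 10.7]{raiser10}:
\begin{gather}
x \mapsto y \quad\text{implies}\quad x \merge_\V z \mapsto y \merge_\V z, \label{eq:mono}\\
x \merge_\V (y \merge z) = (x \merge y) \merge_\V z. \label{eq:assoc}
\end{gather}
The first holds because merging changes only $F$, $C$ and $\U$ in Definition~\ref{def:trans}. In the second, both sides combine the three goals, stores and sets of global variables, and then hide $\V$.

\subsection{Confluence of CHR Programs}

Confluence tests examine the smallest states in which one or two rules apply.

\begin{definition}[rule state and overlap]
Let $\W$ be the set of head and guard variables of the rules concerned. The \emph{rule state} of a rule and its \emph{successor} are
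\[
\sigma = \st{H;G;\W} \quad\text{and}\quad \sigma_1 = \st{N;\, G \land \Bb;\, \W}.
\]
For rules $r,r'$ without common variables, choose decompositions $H = O \uplus A$ and $H' = O' \uplus A'$ and a pairing of $O$ with $O'$. Suppose that $B := (O = O') \land G \land G'$ is satisfiable and that $O$ or $O'$ contains an occurrence from a removed head. Then $\sigma = \st{H \uplus A';B;\W}$ is an \emph{overlap}, and its \emph{critical pair} is
\[
\sigma_1 = \st{N \uplus A';\; B \land \Bb;\; \W}, \qquad \sigma_2 = \st{N' \uplus A;\; B \land \Bb';\; \W}.
\]
\end{definition}

By (E2), the overlap also equals $\st{H' \uplus A;B;\W}$. Hence $\sigma \mapsto \sigma_i$ in all cases. Conversely, every transition comes from a rule state, and every conflict between transitions comes from an overlap. This is the classical critical pair argument for CHR \cite{afm99,raiser10}, and it involves neither $\inv$ nor $\eq$.

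\begin{lemma}[decomposition]
\label{lem:decomp}
In the following, $\V$ is a suitable set of variables and $\delta$ a suitable state without local variables.
\begin{enumerate}
\item If $x \mapsto x_1$, then $x = \sigma \merge_\V \delta$ and $x_1 = \sigma_1 \merge_\V \delta$ for a rule state $\sigma$ with successor $\sigma_1$.
\item If $x \mapsto x_1$ and $x \mapsto x_2$, then $x_1$ and $x_2$ reach a common state, or else $x = \sigma \merge_\V \delta$ and $x_i = \sigma_i \merge_\V \delta$ $(i=1,2)$ for an overlap $\sigma$ with critical pair $(\sigma_1,\sigma_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, let $\V$ be the local variables of the left-hand side in Definition~\ref{def:trans} and take $\delta = \st{F;C;\U \cup \V}$. Part 2 is used in \cite{gf18} without a separate proof. We give one in Appendix~\ref{app:proof}. \qed
\end{proof}

A rule state or overlap need not satisfy the invariant, so it is extended before it is tested \cite{dss07,raiser10}. Write $\mu \vartriangleleft \delta$ if $\delta = \mu \merge \varepsilon$ for some state $\varepsilon$.

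\begin{definition}[minimal extensions]
\label{def:min}
Let $\Min(\sigma)$ consist of the $\vartriangleleft$-minimal states among those states $\mu$ without local variables for which $\inv(\sigma \merge \mu)$ holds. This set is \emph{well-defined} if, for all $\V$ and all $\delta$ without local variables,
\[
\inv(\sigma \merge_\V \delta) \quad\text{implies}\quad \mu \vartriangleleft \delta \text{ for some } \mu \in \Min(\sigma).
\]
\end{definition}

In \cite[Definition 12]{gf18} this implication is displayed for $\V = \emptyset$, while the proofs of both tests apply it with non-empty $\V$. The two forms agree if $\inv$ does not depend on which variables are global. Section~\ref{sec:discussion} returns to the other invariants.

\section{Compatibility of Equivalence Relations}
\label{sec:compat}

To pass from the tested states to larger ones, the equivalence relation has to respect merging in both directions.

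\begin{definition}[compatibility \cite{gf18}]
An equivalence relation $\eq$ on states
\begin{itemize}
\item is a \emph{congruence} if $x \eq x'$ and $y \eq y'$ imply $x \merge_\V y \eq x' \merge_\V y'$,
\item has the \emph{split property} if every $z \eq x \merge_\V y$ can be written as $z = x' \merge_\V y'$ with $x' \eq x$ and $y' \eq y$,
\item is \emph{compatible} if it is a congruence with the split property,
\item \emph{maintains} $\inv$ if every state equivalent to an $\inv$-state is an $\inv$-state.
\end{itemize}
Here $\V$ is arbitrary, as it is in \cite[Lemmas 4 and 6, Appendix A.1]{gf18}.
\end{definition}

\begin{example}[Jobs (cont.)]
\label{ex:jobs-eq}
Let $x \eq y$ if the two states become equal when $\con{run}_2$ is replaced by $\con{run}_1$. The replacement commutes with merging, so $\eq$ is a congruence. A state equivalent to $x \merge_\V y$ arises from it by changing the indices of some $\con{run}$ constraints. Making the same changes in $x$ and $y$ gives the required split. Thus $\eq$ is compatible. It also maintains the invariant, which does not mention $\con{run}$.
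\end{example}

\section{Confluence Modulo Equivalence w.r.t.\ an Invariant}
\label{sec:main}

Fix a program $\prog$, an invariant $\inv$ and an equivalence relation $\eq$. The two tests of Gall and Frühwirth are the following.
\begin{description}
\item[(A)] $\sigma_1 \merge \mu \joins \sigma_2 \merge \mu$ for every overlap $\sigma$ with critical pair $(\sigma_1,\sigma_2)$ and every $\mu \in \Min(\sigma)$.
\item[(B)] $\sigma_1 \merge \mu \joins \sigma' \merge \mu'$ for every rule state $\sigma$ with successor $\sigma_1$, every $\mu \in \Min(\sigma)$, and all $\sigma' \eq \sigma$ and $\mu' \eq \mu$ with $\inv(\sigma' \merge \mu')$.
\end{description}
They express the two local properties, whether or not $\prog$ terminates.

\begin{lemma}[$\alpha$ and $\beta$ property tests]
\label{lem:tests}
\begin{enumerate}
\item Let $\eq$ be a congruence and $\Min(\sigma)$ well-defined for all overlaps $\sigma$. Then $\prog$ has the $\alpha$ property if and only if \textup{(A)} holds.
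\item Let $\eq$ be compatible and maintain $\inv$, and let $\Min(\sigma)$ be well-defined for all rule states $\sigma$. Then $\prog$ has the $\beta$ property if and only if \textup{(B)} holds.
\end{enumerate}
\end{lemma}
\begin{proof}
``$\Rightarrow$'': The $\inv$-state $\sigma \merge \mu$ has the successors $\sigma_i \merge \mu$ by \eqref{eq:mono}, and it is equivalent to $\sigma' \merge \mu'$ by congruence. So (A) and (B) are instances of $\alpha$ and $\beta$.

``$\Leftarrow$'': Applying \eqref{eq:mono} to two joining derivations and congruence to their last states shows that
\begin{equation}
\label{eq:join}
u \joins v \ \text{ and } \ \varepsilon \eq \varepsilon' \quad\text{imply}\quad u \merge_\V \varepsilon \joins v \merge_\V \varepsilon'.
\end{equation}
Let $x$ be an $\inv$-state with successors $x_1,x_2$ in part 1, or with a successor $x_1$ in part 2. In part 1 there is nothing to show if $x_1$ and $x_2$ reach a common state. So in both parts Lemma~\ref{lem:decomp} lets us write $x = \sigma \merge_\V \delta$ and $x_i = \sigma_i \merge_\V \delta$. By well-definedness, $\delta = \mu \merge \varepsilon$ with $\mu \in \Min(\sigma)$. The identity \eqref{eq:assoc} now gives
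\[
x = (\sigma \merge \mu) \merge_\V \varepsilon \qquad\text{and}\qquad x_i = (\sigma_i \merge \mu) \merge_\V \varepsilon .
\]
In part 1, (A) and \eqref{eq:join} yield $x_1 \joins x_2$.

In part 2, let $y \eq x$. Splitting first the outer and then the inner merge of $x$ gives $y = (\sigma' \merge \mu') \merge_\V \varepsilon'$ with $\sigma' \eq \sigma$, $\mu' \eq \mu$ and $\varepsilon' \eq \varepsilon$. The state $\sigma' \merge \mu'$ is equivalent to $\sigma \merge \mu$ and therefore satisfies $\inv$. So (B) and \eqref{eq:join} yield $x_1 \joins y$. \qed
\end{proof}

It remains to pass from the local properties to confluence. This step works in any transition system. All states that occur in it are reachable from $\inv$-states, and so are $\inv$-states themselves.

\begin{definition}[results]
$\Res(x)$ is the set of $\eq$-classes of the final states that are reachable from $x$.
\end{definition}

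\begin{lemma}[common result]
\label{lem:result}
Let $\prog$ be $\inv$-terminating and have the $\beta$ property. If $x$ and $y$ are $\inv$-states with $x \joins y$, then $\Res(x) \cap \Res(y) \neq \emptyset$.
\end{lemma}
\begin{proof}
Take derivations $x \mapsto^* u$ and $y \mapsto^* v$ with $u \eq v$. Suppose that one of the last states is not final, say $u \mapsto u'$. Then $u' \joins v$ by $\beta$. So the two derivations can be continued, the first by at least one step, until they again end in equivalent states. If this could be repeated forever, one of them would become infinite. Hence we arrive at two equivalent final states. \qed
\end{proof}

\begin{theorem}[confluence modulo $\eq$ w.r.t.\ an invariant]
\label{thm:main}
Let $\inv$ be an invariant, $\prog$ an $\inv$-terminating CHR program and $\eq$ an equivalence relation.
\begin{enumerate}
\item $\prog$ is $\inv$-confluent modulo $\eq$ if and only if it has the $\alpha$ and the $\beta$ property.
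\item Suppose also that $\eq$ is compatible and maintains $\inv$, and that $\Min(\sigma)$ is well-defined (Definition~\ref{def:min}) for all overlaps and rule states $\sigma$. Then $\prog$ is $\inv$-confluent modulo $\eq$ if and only if \textup{(A)} and \textup{(B)} hold.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 2 follows from part 1 and Lemma~\ref{lem:tests}. In part 1, $\alpha$ and $\beta$ are special cases of confluence, so assume that both hold.

We show by well-founded induction along $\mapsto$ that $\Res(x)$ is a singleton for every $\inv$-state $x$. This is clear if $x$ is final. Otherwise
\[
\Res(x) = \bigcup_{x \mapsto u} \Res(u).
\]
The sets on the right are singletons by induction, and any two of them intersect by $\alpha$ and Lemma~\ref{lem:result}. So they are all equal, and $\Res(x)$ is a singleton.

Now let $x \eq y$ be $\inv$-states with $x \mapsto^* u$ and $y \mapsto^* v$. The singletons $\Res(x)$ and $\Res(y)$ intersect by Lemma~\ref{lem:result}, so
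\[
\Res(u) \subseteq \Res(x) = \Res(y) \supseteq \Res(v).
\]
All four sets are singletons. Hence $u$ and $v$ reach equivalent final states. \qed
\end{proof}

\begin{example}[Jobs (cont.)]
We apply the theorem to Examples~\ref{ex:jobs} and~\ref{ex:jobs-eq}, writing only the goals. For every tested state $\sigma$, the set $\Min(\sigma)$ is well-defined. Its only element is the empty state if $\sigma$ contains $\con{cpu}$, and the state $\con{cpu}$ otherwise.
\begin{description}
\item[(A)] An overlap of a rule with itself gives two equal states. The overlap of the first two rules gives $(\con{run}_1,\con{cpu})$ and $(\con{wait},\con{cpu})$, and the latter has the successor $(\con{run}_2,\con{cpu})$. The overlap of the last two rules gives the equivalent states $(\con{done},\con{run}_i,\con{cpu})$ for $i = 1,2$.
\item[(B)] Always $\mu' = \mu$, and the case $\sigma' = \sigma$ is trivial. In the remaining cases, $\sigma$ and $\sigma'$ are the two states $(\con{stop},\con{run}_i)$. Both have the successor $\con{done}$.
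\end{description}
So the program is confluent modulo $\eq$ w.r.t.\ its invariant.
\end{example}

\section{Discussion and Related Work}
\label{sec:discussion}

The criterion, the notion of compatibility and the observation \eqref{eq:join} are due to Gall and Frühwirth \cite{gf18}. Minimal extensions come from Duck, Stuckey and Sulzmann \cite{dss07}, and their treatment by merging from Raiser \cite{raiser10}. Lemma~\ref{lem:tests} uses the same ingredients as \cite{gf18} in a different order. The minimal extension is factored out before the equivalent state is considered, so that one computation serves both tests. As a consequence, only the $\inv$-states $x$ and $\sigma \merge \mu$ are ever split. Neither the antisymmetry of $\vartriangleleft$ nor the minimality of $\mu$ is used.

Part 1 of Theorem~\ref{thm:main} is Huet's theorem \cite[Lemma 2.7]{huet80} on the $\inv$-states. It is quoted in \cite{gf18} and in the meta-level approach of Christiansen and Kirkeby \cite{ck17,ck19}. Huet treats $\alpha$ and $\beta$ in one induction on pairs of states. This requires a well-founded order on such pairs and a diagram for each case, a scheme that is also followed in \cite{dm18}. Ohlebusch \cite{ohl98} obtains theorems of this kind from extensions of decreasing diagrams. The source decreasingness criterion of \cite{nhm24} rests on a multi-set induction and needs a well-founded order compatible with $\eq$, which termination alone does not supply.

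In our proof, Lemma~\ref{lem:result} disposes of $\beta$ in advance. What remains is the familiar proof of Newman's lemma \cite{newman42} by uniqueness of normal forms, as in \cite[Proposition 3.1.25]{bar84}, applied to classes of normal forms. The study of confluence modulo equivalence through final states goes back to Aho, Sethi and Ullman \cite{asu72}. The closest relative of our argument that we know of is the work of Sethi \cite{sethi74}, who established the local characterization for systems in which the derivations from each state have bounded length.

We now show that Definition~\ref{def:min} cannot be weakened to the case $\V = \emptyset$.

\begin{example}[hidden variables]
\label{ex:counter}
Let $\CT$ be syntactic equality with distinct constants $a$ and $b$, and consider the rules $p(X) \Leftrightarrow q$ and $p(X) \Leftrightarrow s$. Let $\inv$ hold exactly for $\st{p(a);\top;\emptyset}$ and its two successors $\st{q;\top;\emptyset}$ and $\st{s;\top;\emptyset}$. Let $\eq$ be equality of states, which is compatible and maintains $\inv$. The program is $\inv$-terminating and not $\inv$-confluent.

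If $\sigma$ is a rule state or an overlap, every state $\sigma \merge \delta$ contains a constraint $p(X)$ with global $X$. By Definition~\ref{def:equiv}, it could be an $\inv$-state only if $\CT \models \forall X.\, X = a$. So $\inv(\sigma \merge \delta)$ never holds and $\Min(\sigma) = \emptyset$. The implication of Definition~\ref{def:min} is then vacuously true for $\V = \emptyset$, and so are (A) and (B).
\end{example}

Such invariants can still be treated if the tests may hide variables. Replace $\Min(\sigma)$ by a set of pairs $(\mu,\W)$ that satisfy $\inv(\sigma \merge_\W \mu)$, and replace $\merge$ by $\merge_\W$ in (A) and (B). Require that whenever $\inv(\sigma \merge_\V \delta)$ holds and $\delta$ has no local variables, there are a pair $(\mu,\W)$ in the set, a state $\varepsilon$ and a set $\V'$ with
\[
z \merge_\V \delta = (z \merge_\W \mu) \merge_{\V'} \varepsilon \quad\text{for all states } z.
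\]
With this identity in place of \eqref{eq:assoc}, the proof of Lemma~\ref{lem:tests} is unchanged. A suitable set exists for every invariant, since one may take all these pairs $(\delta,\V)$, with $\varepsilon$ and $\V'$ empty. It may of course be infinite.

\section{Conclusion and Future Work}

The criterion of Gall and Frühwirth follows from three elementary lemmas and one induction. Each assumption has its own place in the proof. Compatibility, maintenance of the invariant and well-definedness of the minimal extensions enter only in Lemma~\ref{lem:tests}. Termination enters only in Lemma~\ref{lem:result} and the final induction.

The proof does not reduce the number of test cases, which may be infinite. However, Lemma~\ref{lem:result} applies the $\beta$ property to just one successor of each state it meets. It would be interesting to know whether a good choice of these successors makes test (B) smaller for programs that occur in practice.

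\appendix

\section{Proof of Lemma~\ref{lem:decomp}, Part 2}
\label{app:proof}

The two transitions may use different representatives of $x$. We give them a common store and then read off the overlap.

\begin{proof}
If $x$ is failed, so are $x_1$ and $x_2$, and they are equal. Otherwise write the transitions, by rules $r$ and $r'$, as
\begin{align*}
x = \st{H \uplus F;C;\U} &\mapsto \st{N \uplus F;\, C \land \Bb;\, \U} = x_1,\\
x = \st{H' \uplus F';C';\U} &\mapsto \st{N' \uplus F';\, C' \land \Bb';\, \U} = x_2,
\end{align*}
where $C$ and $C'$ include the guards. We may assume that all rule variables are local: by (E2) and (E3), the head and guard variables can be replaced by fresh copies that the store equates with them. By (E1), we may then assume that the two lines have the same global variables $\U$, as shown, and no local variable in common.

Let $\Loc$ and $\Loc'$ be the local variables of the two representatives of $x$. Take a pairing of their goals as in Definition~\ref{def:equiv} and put
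\[
D := C \land C' \land (H \uplus F = H' \uplus F').
\]
That definition says that $C \leftrightarrow \exists \Loc'.D$ and $C' \leftrightarrow \exists \Loc.D$ hold in $\CT$. So by (E3) we may replace $C$ and $C'$ by $D$ in all four triples.

Let $O \subseteq H$ and $O' \subseteq H'$ be the head occurrences that are paired with each other, and write $H = O \uplus A$ and $H' = O' \uplus A'$. The partners of $A'$ lie in $F$, those of $A$ lie in $F'$, and the rest $F_0$ of $F$ is paired with the rest of $F'$. By (E2),
\begin{align*}
x &= \st{H \uplus A' \uplus F_0;\; D;\; \U},\\
x_1 &= \st{N \uplus A' \uplus F_0;\; D \land \Bb;\; \U},\\
x_2 &= \st{N' \uplus A \uplus F_0;\; D \land \Bb';\; \U}.
\end{align*}
The store $D$ is satisfiable and implies $(O = O') \land G \land G'$. If $O$ or $O'$ contains an occurrence from a removed head, they therefore define an overlap. The claim then holds with $\V = \Loc \cup \Loc'$ and $\delta = \st{F_0;D;\U \cup \V}$.

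Otherwise $O \subseteq \Hk \subseteq N$ and $O' \subseteq \Hk' \subseteq N'$. The goal of $x_1$ then contains $O \uplus A'$, which $D$ equates with $H'$, so $r'$ applies to $x_1$. Symmetrically, $r$ applies to $x_2$. By (E2), both transitions lead to
\[
\st{O \uplus (N \setminus O) \uplus (N' \setminus O') \uplus F_0;\; D \land \Bb \land \Bb';\; \U},
\]
so $x_1$ and $x_2$ reach a common state. \qed
\end{proof}

\end{document}
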